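\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amssymb,mathtools,amsthm,geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pa}{\partial}
\newcommand{\vp}{\varphi}
\newcommand{\md}{\mathrm{d}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\crit}{\operatorname{crit}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{example}{Example}
\newtheorem{ass}{Assumption}

\begin{document}

\title{A short convergence proof for a forward-backward dynamical system with block structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bo\c{t} and Kanzler that bounded trajectories of their
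block forward-backward system have finite length and converge to a critical point. The proof
needs no chain rule hypothesis and no analysis of the limit set. It applies the
Kurdyka-\L ojasiewicz inequality at one point, to the objective function itself. The stepsize
condition in their January 2020 preprint omits a term, and an example shows that the statement
as printed can fail when the constant bounding the acceleration is small. We prove the theorem
with this term restored, and also under the printed condition when the constant is the explicit
one of the preprint.
\end{abstract}

\noindent\textbf{Key Words.} forward-backward dynamics, block structure, finite length,
Kurdyka-\L ojasiewicz property

\vspace{1ex}
\noindent\textbf{AMS subject classification.} 34G25, 37N40, 49J52, 90C26

\section{Introduction}

This note concerns the minimization problem
\begin{equation}\label{p}
\min_{(x,y)\in\R^n\times\R^m}\Psi(x,y):=f(x)+g(y)+H(x,y)
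\end{equation}
under the following standing hypotheses.

\begin{ass}\label{A1}
The functions $f:\R^n\to\R\cup\{+\infty\}$, $g:\R^m\to\R\cup\{+\infty\}$ and
$H:\R^n\times\R^m\to\R$ are bounded from below. The first two are proper and lower
semicontinuous, and the third has an $L$-Lipschitz gradient, where $L>0$.
\end{ass}

Given $\lambda,\mu\in[0,1]$ and $\gamma_1,\gamma_2>0$, Bo\c{t} and Kanzler \cite{BK} study the
trajectories $z=(x,y)$ of
\begin{equation}\label{dyn}
\begin{cases}
\dot x+x\in\prox_{\frac{1}{\gamma_1L}f}
 \Big(x-\frac{1}{\gamma_1L}\nabla_xH\big(x,\,y+(1-\mu)\dot y\big)\Big),\\[1ex]
\dot y+y\in\prox_{\frac{1}{\gamma_2L}g}
 \Big(y-\frac{1}{\gamma_2L}\nabla_yH\big(x+(1-\lambda)\dot x,\,y\big)\Big),
\end{cases}
\end{equation}
where $\prox_{\alpha h}(u)$ is the set of minimizers of $h+\frac1{2\alpha}\|\cdot-u\|^2$. For
$\mu=1$ and $\lambda=0$ this is a continuous version of the PALM algorithm \cite{BST}. As in
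\cite{BK}, the trajectory is required to have controlled acceleration.

\begin{ass}\label{A2}
The velocity $\dot z$ is locally absolutely continuous, and $\beta>0$ is a constant with
$\|\ddot z(t)\|\le\beta\|\dot z(t)\|$ for a.e.\ $t\ge0$.
\end{ass}

Throughout we write $D(x,y):=(\gamma_1Lx,\gamma_2Ly)$, $\|u\|_D^2:=\langle Du,u\rangle$ and
\[
\gamma:=\min\{\gamma_1,\gamma_2\},\qquad M:=\sqrt{1+\lambda+\mu+\max\{\lambda,\mu\}^2}.
\]
The main result of \cite{BK}, Theorem 8 there, states that a bounded strong global solution
satisfying Assumption \ref{A2} has finite length and converges to a critical point of $\Psi$. Its
further hypotheses are that $f$ and $g$ admit a chain rule, that
$\h(u,u'):=\Psi(u)+\frac12\|u-u'\|_D^2$ is a Kurdyka-\L ojasiewicz (KL) function, and that
\begin{equation}\label{printed}
\gamma>\beta M^2+\frac{\lambda+\mu}{2}.
\end{equation}

This statement needs a correction.\footnote{All references to \cite{BK} are to the arXiv version
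of January 2020. We have not examined the revision of November 2020 and make no claim about it.}
In the proof of \cite[Theorem 4]{BK}, the term $L(1+\frac{\lambda+\mu}2)\|\dot z\|^2$ enters
inequality (13) as $L\frac{\lambda+\mu}2\|\dot z\|^2$. The condition that this computation actually
requires is
\begin{equation}\label{restored}
\gamma>\beta M+1+\frac{\lambda+\mu}{2}.
\end{equation}
The omission matters. For every $(\lambda,\mu)\neq(1,1)$, Example \ref{ex} gives a nonconstant
periodic trajectory, with small $\beta$, that meets all the printed hypotheses. So the statement
cannot be proved under \eqref{printed} for arbitrary $\beta>0$. We prove it under
\eqref{restored}. We also prove it under \eqref{printed} itself if $\lambda=\mu=1$ or
$\gamma\ge9/4$. The latter is automatic for the explicit constant
$\beta(\lambda,\gamma_1,\gamma_2)\ge\sqrt6$ of \cite[Section 3]{BK}. One argument covers all three
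cases.

The proof in \cite{BK} follows that of Bo\c{t} and Csetnek \cite{BC} for one block, which adapts
the scheme of \cite{ABS,BST}; see also the survey \cite{Cs}. We know of no other proof. It shows
that $\h(\dot z+z,z)$ decreases, obtains $\dot z\to0$ from a Barbalat-type lemma, and estimates
subgradients of $\h$. It then shows that the limit set is compact, attracting and critical, and
that $\h$ is constant on it. Finally it invokes a KL inequality that is uniform near this set.
We keep a descent estimate and a subgradient bound, both derived from the minimization that
defines \eqref{dyn}. The chain rule hypothesis, the Barbalat-type lemma, the doubling of variables,
the closedness of the subdifferential, the study of the limit set and the uniformization lemma are
all dispensed with.

Several ideas used below are borrowed. Working near a single cluster point is the classical method
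of \L ojasiewicz \cite{Lo}; see \cite{ABS,CM,DIL} for nonsmooth versions. Testing the proximal
inequality at that point is done in \cite{BST,BC,BK}. Lemma \ref{prep}(i) uses the standard
argument behind the convex chain rule \cite[Lemme 3.3]{Br}. The principle that a KL inequality
survives the addition of a quadratic term appears in \cite{BBJ}, \cite[Theorem 3.6]{LP} and
\cite{WW}. Up to a multiple of $\|\dot z\|^2$, our Lyapunov functional interpolates between that
of \cite{BC,BK} and an expression modelled on the forward-backward envelope \cite{PB}, which was
applied to proximal gradient flows in \cite{HJ}.

Section \ref{sec2} fixes the terminology, Section \ref{sec3} contains the proof, and Section
\ref{sec4} gives the counterexample.

\section{Preliminaries}\label{sec2}

Let $h:\R^d\to\R\cup\{+\infty\}$ be proper and lower semicontinuous. We write $\pa h$ for its
limiting subdifferential and put $\crit(h):=\{u:0\in\pa h(u)\}$. Two basic facts will be used
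\cite[Theorem 10.1 and Exercise 8.8(c)]{RW}: every minimizer of $h$ lies in $\crit(h)$ (Fermat's
rule), and $\pa(h+k)=\pa h+\nabla k$ for every $C^1$ function $k$.

\begin{Def}
A \emph{strong global solution} of \eqref{dyn} is a curve $z=(x,y):[0,+\infty)\to\R^n\times\R^m$
such that $z$, $f(\dot x+x)$ and $g(\dot y+y)$ are locally absolutely continuous and \eqref{dyn}
holds for a.e.\ $t\geq 0$.
\end{Def}

\begin{Def}
We call $h$ a \emph{KL function} if, for each $\bar u$ with $\pa h(\bar u)\ne\emptyset$, there are
$r,\eta>0$ and a continuous concave $\vp:[0,\eta)\to[0,+\infty)$ with $\vp(0)=0$, of class $C^1$
with $\vp'>0$ on $(0,\eta)$, such that
\begin{equation}\label{KL}
\vp'\big(h(u)-h(\bar u)\big)\dist\big(0,\pa h(u)\big)\ge1
\quad\text{if }\|u-\bar u\|<r\text{ and }0<h(u)-h(\bar u)<\eta.
\end{equation}
\end{Def}

\section{Asymptotic analysis}\label{sec3}

In this section Assumption \ref{A1} holds and $z$ is a strong global solution satisfying
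Assumption \ref{A2}. We usually suppress the time variable.

\subsection{A preparatory result}

Put $v:=\dot z$, $p:=z+v$, $F(x,y):=f(x)+g(y)$ and
\[
G:=\Big(\nabla_xH\big(x,\,y+(1-\mu)\dot y\big),\ \nabla_yH\big(x+(1-\lambda)\dot x,\,y\big)\Big).
\]
By the definition of the proximal map, \eqref{dyn} holds at time $t$ if and only if
\begin{equation}\label{min}
p(t)\ \text{ minimizes }\ Q_t(q):=F(q)+\langle G(t),q-z(t)\rangle+\tfrac12\|q-z(t)\|_D^2 .
\end{equation}
We shall use the constants $C:=L(2+\gamma_1+\gamma_2)$ and
\[
\kappa_\theta:=\sqrt{\theta^2+\max\{(\theta-1+\lambda)^2,(\theta-1+\mu)^2\}},\qquad\theta\in(0,1].
\]

\begin{lemma}\label{prep}
For a.e.\ $t\ge0$ we have:
\begin{enumerate}[(i)]
\item $\frac{\md}{\md t}F(p)=-\langle G+Dv,\dot p\rangle$;
\item $\|\nabla H(z+\theta v)-G\|\le L\kappa_\theta\|v\|$ for all $\theta\in(0,1]$;
\item $\dist(0,\pa\Psi(p))\le C\|v\|$.
\end{enumerate}
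\end{lemma}

\begin{proof}
Fix $t>0$ at which \eqref{min} holds and both $p$ and $F(p)$ are differentiable. The function
$s\mapsto Q_t(p(s))$ is minimal at $s=t$, so its derivative vanishes there. This is (i).

By the Lipschitz continuity of $\nabla H$, used once for each block,
\[
\|\nabla H(z+\theta v)-G\|^2\le
L^2\big\|\big(\theta\dot x,(\theta-1+\mu)\dot y\big)\big\|^2
+L^2\big\|\big((\theta-1+\lambda)\dot x,\theta\dot y\big)\big\|^2
\le L^2\kappa_\theta^2\|v\|^2,
\]
which is (ii). Fermat's rule for \eqref{min} gives $\nabla H(p)-G-Dv\in\pa\Psi(p)$, so (iii)
follows from (ii) and $\kappa_1\le\sqrt2$.
\end{proof}

\subsection{A Lyapunov functional}

Let $\rho:=\sqrt{1+\beta^2}$. Our stepsize condition is
\begin{equation}\label{step}
\gamma>1-\theta+\kappa_\theta\,\rho\qquad\text{for some }\theta\in(0,1].
\end{equation}
Fix such a $\theta$, let $\delta:=L(\gamma-1+\theta-\kappa_\theta\rho)>0$, and define the locally
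absolutely continuous functions
\[
W:=H(z)+\frac{H(z+\theta v)-H(z)}{\theta},\qquad
E:=F(p)+W+\frac12\|v\|_D^2-\frac{L\kappa_\theta}{2\rho}\|v\|^2 .
\]
The choice $\theta=1$, for which $W=H(p)$, suffices under \eqref{restored}. The other values serve
to cover \eqref{printed}.

\begin{lemma}\label{lyap}
If \eqref{step} holds, then:
\begin{enumerate}[(i)]
\item $\Psi(p)\le E\le\Psi(p)+C\|v\|^2$ for all $t\ge0$;
\item $\dot E\le-\delta\|v\|^2$ for a.e.\ $t\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\[
|W-H(p)|=\left|\int_0^1\big\langle\nabla H(z+s\theta v)-\nabla H(z+sv),v\big\rangle\,\md s\right|
\le\frac L2(1-\theta)\|v\|^2.
\]
Since $\gamma>1-\theta+\kappa_\theta/\rho$, this gives (i). Next, using $\dot p=v+\dot v$,
\[
\dot W=\langle\nabla H(z+\theta v),\dot p\rangle
+\frac{1-\theta}{\theta}\langle\nabla H(z+\theta v)-\nabla H(z),v\rangle ,
\]
and the last term is at most $L(1-\theta)\|v\|^2$. Hence, by Lemma \ref{prep}(i) and (ii),
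\begin{align*}
\dot E&\le-\|v\|_D^2+L(1-\theta)\|v\|^2+\langle\nabla H(z+\theta v)-G,\dot p\rangle
 -\frac{L\kappa_\theta}{\rho}\langle v,\dot v\rangle\\
&\le-L(\gamma-1+\theta)\|v\|^2
 +L\kappa_\theta\Big(\|v\|\|\dot p\|-\frac{\langle v,\dot v\rangle}{\rho}\Big).
\end{align*}
The last bracket is at most $\rho\|v\|^2$, because Assumption \ref{A2} gives
\[
2\rho\|v\|\|\dot p\|\le\rho^2\|v\|^2+\|v+\dot v\|^2\le2\rho^2\|v\|^2+2\langle v,\dot v\rangle .
\qedhere
\]
\end{proof}

\subsection{Global convergence through the KL property}

\begin{theorem}\label{main}
Under Assumption \ref{A1}, let $z$ be a bounded strong global solution of \eqref{dyn} satisfying
Assumption \ref{A2}. If \eqref{step} holds and $\Psi$ is a KL function, then:
\begin{enumerate}
\item $\dot z\in L^1([0,+\infty);\R^n\times\R^m)$;
\item $z(t)$ converges to some $\bar z\in\crit(\Psi)$ as $t\to+\infty$.
\end{enumerate}
\end{theorem}

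\begin{proof}
\textbf{Step 1: one critical cluster point.}
Since $\Psi$ is bounded from below, Lemma \ref{lyap} shows that $E$ decreases to a finite limit
$\ell$ and that $v\in L^2$. So there are times $t_k\to+\infty$ at which \eqref{min} holds and
$v(t_k)\to0$. As $z$ is bounded, we may assume that $z(t_k)\to\bar z$. Then $p(t_k)\to\bar z$,
$G(t_k)\to\nabla H(\bar z)$ and, by Lemma \ref{lyap}(i), $F(p(t_k))\to\ell-H(\bar z)$. Lower
semicontinuity of $F$ and the inequality $Q_{t_k}(p(t_k))\le Q_{t_k}(q)$ yield
\[
F(\bar z)\le\ell-H(\bar z)\le F(q)+\langle\nabla H(\bar z),q-\bar z\rangle
+\tfrac12\|q-\bar z\|_D^2\qquad\text{for all }q.
\]
Taking $q=\bar z$ gives $\ell=\Psi(\bar z)$. The right-hand side is minimal at $q=\bar z$, so
Fermat's rule gives $0\in\pa F(\bar z)+\nabla H(\bar z)=\pa\Psi(\bar z)$.

\smallskip
\textbf{Step 2: finite length near $\bar z$.}
Adding a constant to $H$, we may assume $\ell=0$. If $E$ reaches $0$, then $v=0$ from that time on
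by Lemma \ref{lyap}(ii), and we are done. Otherwise, take $r,\eta,\vp$ as in \eqref{KL} for $\Psi$
at $\bar z$, and choose $T$ with $0<E<\eta$ on $[T,+\infty)$. Put
\[
S:=\{t>T:\|p(t)-\bar z\|<r\},\qquad\psi(s):=2\sqrt{2Cs}+2C\vp(s/2).
\]
We claim that $\psi'(E)\|v\|\ge1$ a.e.\ on $S$. If $\Psi(p)\le E/2$, then Lemma \ref{lyap}(i) gives
$\sqrt{2C/E}\,\|v\|\ge1$. If not, then $E/2<\Psi(p)\le E<\eta$, and \eqref{KL}, the concavity of
$\vp$ and Lemma \ref{prep}(iii) give $C\vp'(E/2)\|v\|\ge1$. This proves the claim. By Lemma
\ref{lyap}(ii),
\begin{equation}\label{length}
\int_S\|v\|\,\md t\le\int_T^{+\infty}\psi'(E)\|v\|^2\,\md t
\le-\frac1\delta\int_T^{+\infty}\psi'(E)\dot E\,\md t=\frac{\psi(E(T))}{\delta}<+\infty.
\end{equation}

\smallskip
\textbf{Step 3: conclusion.}
The function $\chi:=\min\{r,\|p-\bar z\|\}$ is locally absolutely continuous. Almost everywhere on
$S$ we have $|\dot\chi|\le\|\dot p\|\le(1+\beta)\|v\|$. At all other times $t>T$ it takes its
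maximal value $r$, so there $\dot\chi=0$ a.e. By \eqref{length}, $\dot\chi$ is integrable. Thus
$\chi$ has a limit, which is $0$ because $\chi(t_k)\to0$. Therefore $S$ contains a half-line, and
\eqref{length} gives $\dot z\in L^1$. In particular $z$ converges, and its limit is
$\lim_kz(t_k)=\bar z$.
\end{proof}

It remains to check that the hypotheses of \cite{BK} imply ours.

\begin{cor}\label{cor}
Under Assumption \ref{A1}, let $z$ be a bounded strong global solution of \eqref{dyn} satisfying
Assumption \ref{A2}, and let $\h$ be a KL function. Both conclusions of Theorem \ref{main} hold in
each of the following cases:
\begin{enumerate}[(a)]
\item \eqref{restored} holds;
\item \eqref{printed} holds and $\gamma\ge9/4$ (in particular, \eqref{printed} holds with
$\beta\ge\sqrt6$);
\item \eqref{printed} holds and $\lambda=\mu=1$.
\end{enumerate}
\end{cor}

\begin{proof}
Since $\h(u,u)=\Psi(u)$ and $\pa\h(u,u)=\pa\Psi(u)\times\{0\}$, restricting \eqref{KL} to the
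diagonal shows that $\Psi$ is a KL function. We verify \eqref{step}.

(a) Take $\theta=1$. The number $\kappa_1=\sqrt{1+\max\{\lambda,\mu\}^2}$ is at most $M$ and at
most $1+\frac{\lambda+\mu}2$. Hence $\kappa_1\rho\le\beta\kappa_1+\kappa_1<\gamma$.

(b) Take $\theta=\frac12$, so that $\kappa_\theta^2\le\frac12$. By \eqref{printed} we have
$\beta<\gamma$. The right-hand side of \eqref{step} is therefore less than
$\frac12+\sqrt{(1+\gamma^2)/2}$, and this is at most $\gamma$ because
$(\gamma-1)^2\ge\frac32$.

(c) Here \eqref{printed} gives $\gamma>1$, and $\kappa_\theta=\sqrt2\,\theta$. Any sufficiently
small $\theta$ will do.
\end{proof}

\section{A counterexample}\label{sec4}

We finally show that, unless $\lambda=\mu=1$, condition \eqref{printed} alone does not suffice.
In \cite{BK}, a function $h$ is said to admit a chain rule if the following holds whenever $u$ and
$h(u)$ are locally absolutely continuous and $\pa h(u)\neq\emptyset$ a.e.: for a.e.\ $t$, one has
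$\frac{\md}{\md t}h(u)=\langle\xi,\dot u\rangle$ for all $\xi\in\pa h(u)$.

\begin{example}\label{ex}
Let $(\lambda,\mu)\ne(1,1)$ and choose $c>0$ with $\frac{c}{c+2}>\frac{\lambda+\mu}2$. Let $n=m=2$,
let $B$ be the closed disc of radius $2$ about the origin, and put
\[
f(u)=g(u):=\begin{cases}-\frac c2\|u\|^2,&u\in B,\\+\infty,&u\notin B,\end{cases}
\qquad H(x,y):=\frac12\|x-y\|^2+\frac c2\big(\|x\|^2+\|y\|^2\big).
\]
Assumption \ref{A1} holds with $L=c+2$. With
\[
\gamma_1:=\frac{c+1-\mu}{c+2},\qquad\gamma_2:=\frac{c+1-\lambda}{c+2}
\]
we have $\gamma>\frac{\lambda+\mu}2$, so \eqref{printed} holds for some $\beta\in(0,1]$. Consider
the curve
\[
x(t)=y(t):=(\cos\beta t,\sin\beta t).
\]
It satisfies $\|\ddot z\|=\beta\|\dot z\|$. Both blocks of $p$ have norm $\sqrt{1+\beta^2}<2$, so
$F(p)$ is finite and constant. Moreover,
\[
G=cz-\big((1-\mu)\dot x,(1-\lambda)\dot y\big)=cp-Dv .
\]
On its domain $B\times B$, the function $Q_t$ is a quadratic with positive semidefinite Hessian
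$D-c\,\mathrm{Id}$, and its gradient at $p$ is $-cp+G+Dv=0$. Thus \eqref{min} holds for all $t$,
and $z$ is a bounded strong global solution satisfying Assumption \ref{A2}.

The functions $f$ and $g$ admit a chain rule. Indeed, $\pa f(u)=-cu+N_B(u)$ for $u\in B$, where
$N_B$ is the normal cone. If an arc $u$ in $B$ is differentiable at $t>0$ and $\xi\in N_B(u(t))$,
then $s\mapsto\langle\xi,u(s)\rangle$ is maximal at $s=t$, so $\langle\xi,\dot u(t)\rangle=0$.
Lastly, $\h$ is proper, lower semicontinuous and semi-algebraic, and every such function is a KL
function (see \cite{BST}).

All the printed hypotheses of \cite[Theorem 8]{BK} are therefore met, yet $z$ has infinite length
and no limit.
\end{example}

\end{document}
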